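# Holding a Continuum of Agents in Place: How Many Contracts Suffice for All Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants to keep a continuum of agents at a fixed distribution over $n$ states forever. She makes randomized offers of nonnegative payments contingent on the next state, and agents are repooled by state after every transition. Neither the environment nor the target changes over time. We ask how soon the contract can repeat if its long-run cost must stay within a factor of the optimum that depends only on the target.

The answer is Landau's function $g(n)=e^{(1+o(1))\sqrt{n\log n}}$, the largest order of a permutation of $n$ objects. A period of at most $g(n)$ always suffices. For every $n\ge3$, all shorter periods can be worse by a factor of order $1/(1-\lambda)$, where $\lambda$ is the agents' discount factor, even with three actions per state. With two states, a stationary contract suffices. We also count the distinct payment vectors needed over all time, whether or not the contract is periodic. For $n\ge6$, this number lies between $(2n-5)g(n)$ and $(2n-1)g(n)$.

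## 1 Introduction

Many incentive programs exist to maintain a steady state. Consider a platform that needs a fixed share of its drivers in each zone of a city. It observes where a driver ends up but not how she works, and it can offer bonuses that depend on her next zone. If conditions are the same every day, one might expect the same lottery over bonuses to serve every day.

Anonymous (2026) introduced a model of such population control with repooled contracts. They proved that a prescribed trajectory can be implemented at minimum cost with at most $3n-2$ payment-action pairs per type and date. Over $T$ dates, this allows $\Theta(nT)$ different payment vectors. Their primitives do not depend on time, which suggests a question. If the target is also constant, how many contracts are needed for all time?

Time variation can help because continuation values are themselves incentives. A difference in value between two states induces effort, and maintaining it costs only the interest on it. However, value promised to an agent travels with her. The population distribution can therefore stand still while the promises circulate within it.

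We show that, up to an error proportional to the cost, promises circulate along a single map from states to states. They nearly return to their starting positions after a number of dates equal to the order of a permutation. We then construct instances in which the principal must wait for the longest possible return.

### 1.1 Our contributions

Call a class of contracts *competitive* if its best cost is within a factor of the optimum that depends only on the target. The factor may not depend on actions, payoffs, transitions, or the discount factor.

**The exact period.** For $n\ge3$, contracts of period at most $\ell$ are competitive if and only if $\ell\ge g(n)$ (Theorems 3.1 and 3.2). Below this threshold, the worst-case loss for the uniform target has order $1/(1-\lambda)$. For $n=2$, stationary contracts are competitive (Proposition 3.4).

**The number of payment vectors.** Contracts with at most $(2n-1)g(n)$ payment vectors in total are competitive (Theorem 3.1). For $n\ge6$, contracts with fewer than $(2n-5)g(n)$ are not, even if their assignment probabilities vary arbitrarily over time (Theorem 3.3).

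### 1.2 Related work

**Dynamic contracts.** The closest work is Anonymous (2026). We use their model, their observation that a common shift of continuation values preserves incentives, and their extreme-point count of assignment probabilities. Their bounds are exact and apply to each date. Ours lose a constant factor and apply to all dates together. Bollini et al. (2024) show that history-dependent contracts can outperform time-varying Markov contracts in principal-agent MDPs. Gan and Mandal (2026) separate stationary from history-dependent policies under constraints on continuation costs. In our comparison, neither side uses individual histories.

**Stationarity and periodicity.** Stationary solutions are optimal in discounted constrained MDPs (Altman, 1999) and in relational contracting with unrestricted transfers (Levin, 2003). Periodic behavior of undiscounted value iteration was analyzed by Schweitzer and Federgruen (1977). Akian and Gaubert (2003) proved that the periods of convex, monotone, additively homogeneous maps on $\mathbb R^n$ are exactly the orders of permutations of $n$ letters. This is the closest precedent for the appearance of $g(n)$ here. Their theorem concerns iterates of one fixed operator. Here payments change the operator at every date, the error must be bounded uniformly over the primitives, and the lower bound must exclude every shorter cycle the principal could design.

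**Variation bounds for averaging.** Lyapunov functions built from sorted coordinates bound total variation in balanced averaging systems (Hendrickx and Tsitsiklis, 2013). Sonin (2008) surveys related results for nonhomogeneous Markov chains. Our use of the Gini mean difference is an argument of this kind.

## 2 Model

We use the one-type model of Anonymous (2026) with two changes. The horizon is infinite, and payments must be bounded but have no cap fixed in advance.

**Notation.** The state space is $\Omega=\{1,\dots,n\}$, with $n\ge2$. We write $e_s$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. The target $\mu$ is a probability vector with $\mu_{\min}:=\min_s\mu_s>0$. It is also the initial distribution.

### 2.1 Actions and stages

State $s$ has a nonempty compact action set $A_s$, a continuous payoff $b_s:A_s\to\mathbb R$, and a continuous transition map $P_s:A_s\to\Delta(\Omega)$. Agents discount by $\lambda\in(0,1)$. For $\gamma\in\mathbb R^\Omega$, let
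$$V_s(\gamma):=\max_{a\in A_s}\{b_s(a)+P_s(a)\cdot\gamma\}.$$
A maximizer is a *best response to* $\gamma$. The function $V_s$ is monotone. Adding $k\mathbf 1$ to $\gamma$ adds $k$ to $V_s$ and preserves best responses.

A *stage* $\Gamma$ specifies, for each state $s$, a distribution $\Gamma_s$ of payment-action pairs $(f,a)\in\mathbb R_+^\Omega\times A_s$. An agent sees the offer $f$, privately takes action $a$, and receives $f_u$ if her next state is $u$. The stage is *admissible against* $\psi\in\mathbb R^\Omega$ if $a$ is almost surely a best response to $f+\lambda\psi$. Thus the principal breaks ties.

The transition matrix $Q$ of a stage has rows $\mathbb E_{\Gamma_s}P_s(a)$. Its expected payments are $w_s:=\mathbb E_{\Gamma_s}[P_s(a)\cdot f]$ in state $s$ and $W:=\mu\cdot w$ in total.

### 2.2 Implementations and their cost

Consider stages $\Gamma(1),\Gamma(2),\dots$ with uniformly bounded offers. By discounted dynamic programming, the agents' continuation values are the unique bounded solution of
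$$\Psi_s(t)=\mathbb E_{\Gamma_s(t)}V_s\big(f+\lambda\Psi(t+1)\big).\tag{2.1}$$

**Definition 2.1.** *Such a sequence is an* implementation *of $\mu$ if, for every $t$, the stage $\Gamma(t)$ is admissible against $\Psi(t+1)$ and $\mu Q(t)=\mu$. Its* cost *is $\limsup_{T}\frac1T\sum_{t\le T}W(t)$.*

An implementation has *period* $\ell$ if $\Gamma(t+\ell)=\Gamma(t)$ for all $t$. It is *stationary* if it has period one. Its *payment vectors* are the points in the supports of its offer distributions, over all states and dates.

Let $\mathrm{OPT}$ be the infimum of the cost over all implementations, and let $\mathrm{OPT}_\ell$ be the infimum over those of period at most $\ell$. We assume that an implementation exists.

## 3 Periods and payment vectors of near-optimal contracts

Let $g(n)$ be the largest order of a permutation of $n$ objects. Its values for $n=2,\dots,10$ are $2,3,4,6,6,12,15,20,30$. Landau (1903) proved that $\log g(n)\sim\sqrt{n\log n}$.

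**Theorem 3.1.** *Every instance satisfies*
$$\mathrm{OPT}_{g(n)}\le\Big(1+\frac{25n}{\mu_{\min}^2}\Big)\mathrm{OPT}.$$
*Among implementations with period at most $g(n)$ and at most $(2n-1)g(n)$ payment vectors, the infimum of the cost is at most $51n\,\mu_{\min}^{-3}\,\mathrm{OPT}$.*

The proof is given in Appendix B.

**Implications of Theorem 3.1.** A list of offers whose length depends only on $n$ serves forever, however patient the agents are. The proof also identifies a case where no cycling is needed. If every action keeps the agent in her current state with probability at least $\alpha>0$, then $\mathrm{OPT}_1\le(1+5/(\alpha\mu_{\min}^2))\,\mathrm{OPT}$.

In general, the period cannot be shortened by even one date.

**Theorem 3.2.** *For every $n\ge3$, there is a constant $C_n$ with the following property. For every $\lambda$ sufficiently close to one, some instance with uniform target and at most three actions per state satisfies*
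$$\mathrm{OPT}\le C_n(1-\lambda),\qquad \mathrm{OPT}_{g(n)-1}\ge 1/C_n.$$

The proof is given in Appendix C.

**Implications of Theorem 3.2.** Stationary contracts can be arbitrarily wasteful already with three states. With $n$ states and $O(n)$ actions in total, the necessary period can be superpolynomial in $n$.

A long period could still reuse a short list of offers. The next result shows that this is not always possible.

**Theorem 3.3.** *For every $n\ge6$, there is a constant $C_n$ with the following property. For every $\lambda$ sufficiently close to one, some instance with uniform target and finite action sets has $\mathrm{OPT}\le C_n(1-\lambda)$, while every implementation with fewer than $(2n-5)g(n)$ payment vectors costs at least $1/C_n$.*

The proof is given in Appendix D.

**Implications of Theorem 3.3.** The number of payment vectors needed for competitiveness is $(2+o(1))\,n\,g(n)$. Allowing aperiodic schedules does not change even the leading constant.

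The last result covers short periods and two states.

**Proposition 3.4.**

*(i) For every $\ell\ge1$, $\ \mathrm{OPT}_\ell\le\big(1+\frac{\lambda}{(1-\lambda)\mu_{\min}\ell}\big)\mathrm{OPT}$.*

*(ii) If $n=2$, then $\mathrm{OPT}_1\le C\cdot\mathrm{OPT}$ for a constant $C$ depending only on $\mu$.*

The two parts are proved in Appendices A and B.

**Implications of Proposition 3.4.** By part (i), the loss in Theorem 3.2 has the largest possible order in $\lambda$. By part (ii), two states are the only exception to the threshold $g(n)$.

## 4 Conclusion

A population at rest can require a contract with a long cycle. For $n\ge3$, the shortest competitive period is exactly $g(n)$, and the number of payment vectors needed is asymptotic to $2n\,g(n)$.

Our upper bounds may raise the largest payment, so they do not apply under a binding cap. Our lower bounds use the requirement that the target be met exactly. We have not determined the best constant in Theorem 3.1.

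## A Repeating a block of dates

This appendix turns any block of consecutive stages into a periodic implementation. We first record that (2.1) need only be checked up to common constants.

**Lemma A.1.** *Let $\Gamma(t)$ be stages with uniformly bounded offers and $\mu Q(t)=\mu$. Suppose there are bounded sequences $\psi(t)\in\mathbb R^\Omega$ and $k(t)\in\mathbb R$ such that $\Gamma(t)$ is admissible against $\psi(t+1)$ and*
$$\mathbb E_{\Gamma_s(t)}V_s(f+\lambda\psi(t+1))=\psi_s(t)+k(t)\quad\text{for all }s,t.$$
*Then the stages form an implementation.*

*Proof.* The sequence $\Psi(t)=\psi(t)+\sum_{j\ge0}\lambda^jk(t+j)\mathbf 1$ solves (2.1) and gives the same best responses as $\psi$. □

**Lemma A.2.** *Fix an implementation, a date $t$, and $\ell\ge1$. Put $h:=\Psi(t)-\Psi(t+\ell)$. There is an implementation of period $\ell$ with cost*
$$\frac1\ell\Big[\sum_{\tau=t}^{t+\ell-1}W(\tau)+\lambda\big(\max_sh_s-\mu\cdot h\big)\Big].$$

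*Proof.* Let $m:=\max_sh_s$. Add the nonnegative vector $\lambda(m\mathbf 1-h)$ to every offer of $\Gamma(t+\ell-1)$, and repeat the block $\Gamma(t),\dots,\Gamma(t+\ell-1)$. Let $\psi$ repeat $\Psi(t),\dots,\Psi(t+\ell-1)$. At the last date of a block,
$$f+\lambda(m\mathbf 1-h)+\lambda\Psi(t)=f+\lambda\Psi(t+\ell)+\lambda m\mathbf 1.$$
Hence Lemma A.1 applies. The next state has distribution $\mu$, so the added payment costs $\lambda(m-\mu\cdot h)$. □

Taking $t=1$ and $\ell\to\infty$ shows that $\mathrm{OPT}$ is the infimum over periodic implementations.

For the rest of Appendices A and B, fix a periodic implementation of cost $c$, and write $\langle\cdot\rangle$ for the average over $t$ in one period. It suffices to prove the upper bounds with $c$ in place of $\mathrm{OPT}$.

Let $L$ be the value without payments, so that $L_s=V_s(\lambda L)$. Define the *rents* and the *action losses* by
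$$r(t):=\Psi(t)-L\ge0,\qquad d_s(t):=\mathbb E_{\Gamma_s(t)}[L_s-b_s(a)-\lambda P_s(a)\cdot L]\ge0.$$
Equation (2.1) reads $r(t)=w(t)-d(t)+\lambda Q(t)r(t+1)$. Multiplying by $\mu$ and averaging gives
$$c=\langle\mu\cdot d(t)\rangle+(1-\lambda)\langle\mu\cdot r(t)\rangle.\tag{A.1}$$
When Lemma A.2 is averaged over $t$, the term $\mu\cdot h$ cancels. Thus
$$\mathrm{OPT}_\ell\le c+\frac\lambda\ell\Big\langle\max_s\big(r_s(t)-r_s(t+\ell)\big)\Big\rangle.\tag{A.2}$$

*Proof of Proposition 3.4(i).* The maximum in (A.2) is at most $\mu\cdot r(t)/\mu_{\min}$. By (A.1), its average is at most $c/((1-\lambda)\mu_{\min})$. □

## B Rents travel along a single map

This appendix proves Theorem 3.1 and Proposition 3.4(ii). Rents can be of order $c/(1-\lambda)$. The next lemma shows that they change by only order $c$ along the likely transitions of one fixed stage.

**Lemma B.1.** *There is a date $\tau$ such that $Q:=Q(\tau)$ has the following property. If $\phi:\Omega\to\Omega$ satisfies $Q_{s,\phi(s)}\ge\alpha>0$ for all $s$, then*
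$$\Big\langle\max_s\big|r_s(t)-r_{\phi(s)}(t+1)\big|\Big\rangle\le\frac{5c}{\alpha\mu_{\min}^2}.$$

*Proof.* Choose $\tau$ minimizing $\mu\cdot d(\tau)$, and put $d:=d(\tau)$. At any date $t$, an agent can imitate the action distribution of date $\tau$. Since payments are nonnegative,
$$r(t)+d-\lambda Qr(t+1)\ge0.$$
Write
$$\rho(t):=r(t)-Qr(t+1)=\big[r(t)+d-\lambda Qr(t+1)\big]-\big[d+(1-\lambda)Qr(t+1)\big].$$
Both brackets are nonnegative. Each has $\mu$-weighted time average $\mu\cdot d+(1-\lambda)\langle\mu\cdot r(t)\rangle$, which is at most $c$ by (A.1). Therefore
$$\Big\langle\sum_s\mu_s|\rho_s(t)|\Big\rangle\le2c.\tag{B.1}$$

Consider the Gini mean difference $G(x):=\sum_{u,v}\mu_u\mu_v|x_u-x_v|$. It is a seminorm, and $G(x)\le2\sum_s\mu_s|x_s|$. Because $\mu Q=\mu$,
$$G(x)=\sum_{s,s'}\mu_s\mu_{s'}\sum_{u,v}Q_{su}Q_{s'v}|x_u-x_v|.$$
By Jensen's inequality, each term with $s\ne s'$ is at least the corresponding term of $G(Qx)$. The terms of $G(Qx)$ with $s=s'$ vanish. Applying Jensen's inequality in $v$ to the diagonal terms above gives
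$$G(x)-G(Qx)\ge\sum_s\mu_s^2\sum_uQ_{su}|x_u-(Qx)_s|\ge\alpha\mu_{\min}^2\max_s|x_{\phi(s)}-(Qx)_s|.\tag{B.2}$$
By periodicity and (B.1),
$$\big\langle G(r(t+1))-G(Qr(t+1))\big\rangle=\big\langle G(r(t))-G(Qr(t+1))\big\rangle\le\langle G(\rho(t))\rangle\le4c.$$
Apply (B.2) with $x=r(t+1)$, and use $r(t)=Qx+\rho(t)$. The average in the lemma is then at most $4c/(\alpha\mu_{\min}^2)+2c/\mu_{\min}$. The claim follows from $\alpha\le1$ and $\mu_{\min}\le1/2$. □

Taking $\phi$ to be the identity and $\ell=1$ in (A.2) gives the stationary bound stated after Theorem 3.1.

*Proof of Theorem 3.1.* Let $\phi(s)$ be a most likely successor of $s$ under $Q$, so that Lemma B.1 applies with $\alpha=1/n$. The cycles of $\phi$ are disjoint, so the least common multiple of their lengths is at most $g(n)$. Let $\ell$ be the largest multiple of this number not exceeding $g(n)$. Then $\ell\ge g(n)/2\ge n/2$. Every orbit enters a cycle within $n$ steps, so $\phi^{n+\ell}=\phi^n$.

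Follow $\phi$ for $n+\ell$ steps from state $s$ at date $t$. Also follow it for $n$ steps from state $s$ at date $t+\ell$. Both paths end at the same state and date. The triangle inequality and Lemma B.1 give
$$\langle\|r(t)-r(t+\ell)\|\rangle\le(\ell+2n)\frac{5nc}{\mu_{\min}^2}\le\ell\,\frac{25nc}{\mu_{\min}^2}.$$
Together with (A.2), this proves the first claim.

We next reduce the support of any periodic implementation without increasing its period. Every stage admissible against a vector $\psi$ satisfies
$$0\le\mathbb E_{\Gamma_s}V_s(f+\lambda\psi)-V_s(\lambda\psi)\le w_s\le W/\mu_{\min}.\tag{B.3}$$
The first inequality is monotonicity. The second holds because the chosen action is also available without the payment.

Fix a date $t$. In each state, the mean of $(P_s(a),P_s(a)\cdot f)$ is a finite convex combination of its values at best-response pairs. Keep these finitely many pairs, and minimize the total payment over their weights, subject to $n$ normalization equations and $n-1$ flow equations. An optimal extreme point has at most $2n-1$ positive weights. It defines a stage that preserves $\mu$, is admissible against $\Psi(t+1)$, and pays at most $W(t)$.

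Let $\Psi'_s$ be the value of state $s$ under this stage and continuation $\Psi(t+1)$. Add $k_s\mathbf 1$ to all its offers in state $s$, where
$$k_s:=\Psi_s(t)-\Psi'_s+W(t)/\mu_{\min}.$$
Applying (B.3) to both stages gives $0\le k_s\le w_s(t)+W(t)/\mu_{\min}$. The new values equal $\Psi(t)$ plus a common constant. By Lemma A.1, making this replacement at every date of the period yields an implementation.

It has at most $2n-1$ pairs per date, and its cost has grown by a factor of at most $2+1/\mu_{\min}\le2/\mu_{\min}$. Finally, $(2/\mu_{\min})(1+25n/\mu_{\min}^2)\le51n/\mu_{\min}^3$. □

*Proof of Proposition 3.4(ii).* Here $O(\cdot)$ hides constants depending only on $\mu$. Choose $\phi$ as above. Unless $\phi$ swaps the two states, $\phi^2=\phi$. In that case the path argument gives $\langle\|r(t)-r(t+1)\|\rangle=O(c)$, and (A.2) proves the claim.

Suppose $\phi$ is the swap, and put $y(t):=r_1(t)-r_2(t)$. By Lemma B.1, some date $t\ge2$ satisfies
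$$W(t-1)+W(t)+|y(t)+y(t+1)|=O(c).$$
If $y(t)y(t+1)\ge0$, then $|y(t)-y(t+1)|=O(c)$, and Lemma A.2 with $\ell=1$ proves the claim.

Otherwise, choose $\tau\in\{t-1,t\}$ with $y(\tau+1)>0$. For a pair $(f,a)$ of $\Gamma(\tau)$, put $z:=f_2-f_1-\lambda y(\tau+1)$. Then $a$ is a best response to $\lambda L+ze_2$. Replace the pair as follows.

- If $z\ge0$, use $(ze_2,a)$. This pays no more, since $z\le f_2$.
- If $z<0$, use the zero offer and a fixed best response to $\lambda L$. Adding the optimality inequalities of the old and new actions shows that the probability of state 2 does not decrease.

The new stage is admissible against $L$, pays $O(c)$, and sends mass at least $\mu_2$ to state 2. By symmetry, the other date in $\{t-1,t\}$ gives such a stage sending mass at most $\mu_2$ there. A mixture of the two preserves $\mu$ and pays $W=O(c)$.

By (B.3), adding a constant in $[0,W/\mu_{\min}]$ to the offers in each state makes every value equal to $L_s+W/\mu_{\min}$. Lemma A.1 with $\psi\equiv L$ gives a stationary implementation of cost $O(c)$. □

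## C Tightness of the period bound

We first describe a family of instances used for both lower bounds. From now on, $\mu$ is uniform, $\eta:=1-\lambda\le1/2$, and $O(\cdot)$ hides constants depending only on $n$.

Fix a permutation $\pi$ of $\Omega$. *Group $u$* consists of the agents in state $\pi^{-1}(u)$, and $\mathbb E_u$ denotes expectation over its payment-action pairs. Each group has finitely many actions $(D,\beta)\in\mathbb R^\Omega\times\mathbb R$ with $D\cdot\mathbf 1=0$. For group $u$, such an action has
$$\text{transition }\ (1-\theta)e_u+\theta\mu+\varepsilon D,\qquad\text{payoff }\ \eta/2+\varepsilon\beta.$$
Here $0<\theta\le\eta/2$. The parameter $\varepsilon>0$ is chosen last, so small that all payoffs lie in $[0,\eta]$ and all transition coordinates other than $u$ lie in $[\theta/(2n),2\theta/n]$. Group $u$ therefore reaches state $u$ with probability at least $1-2\theta\ge1-\eta$.

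Best responses to $\gamma$ maximize the *score* $\beta+D\cdot\gamma$. A stage preserves $\mu$ exactly when
$$\sum_u\mathbb E_uD=0.\tag{C.1}$$
The lower bounds on transition probabilities give, for all $u$ and $v$,
$$\mathbb E_uf_u=O(W),\qquad\theta\,\mathbb E_uf_v=O(W).\tag{C.2}$$

**Lemma C.1.** *For an implementation of cost $c$, put $B(t):=W(t)+\eta+\eta\|\Psi(t+1)\|$. Then $\Psi\ge0$, $\ \limsup_T\frac1T\sum_{t\le T}B(t)=O(c+\eta)$, and*
$$\Psi_s(t)=\Psi_{\pi(s)}(t+1)+O(B(t)).\tag{C.3}$$

*Proof.* Payoffs and payments are nonnegative, so $\Psi\ge0$ and $\|\Psi(t)\|\le n\,\mu\cdot\Psi(t)$. Also,
$$\mu\cdot\Psi(t)\le\eta+W(t)+\lambda\,\mu\cdot\Psi(t+1).$$
Since $\Psi$ is bounded, the upper long-run average of $\eta\,\mu\cdot\Psi(t)$ is at most $c+\eta$. This bounds the average of $B$. Finally, (2.1) gives
$$|\Psi_s(t)-\Psi_{\pi(s)}(t+1)|\le\eta+nW(t)+2\eta\|\Psi(t+1)\|.\qquad\square$$

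Call a sequence $x(t)\in\mathbb R^\Omega$ an *orbit* if $x_{\pi(s)}(t+1)=x_s(t)$ for all $s$ and $t$.

**Lemma C.2.** *Let $x$ be an orbit with entries $O(1)$. Suppose there are stages $\Gamma(t)$ with uniformly bounded offers that satisfy (C.1), pay $O(\eta)$, and are admissible against $x(t+1)$. Then $\mathrm{OPT}=O(\eta)$.*

*Proof.* The value $v_s(t):=\mathbb E_{\Gamma_s(t)}V_s(f+\lambda x(t+1))$ satisfies $|v_s(t)-x_s(t)|\le K\eta$ for some $K=O(1)$. Add the constant $x_s(t)-v_s(t)+K\eta\in[0,2K\eta]$ to every coordinate of the offers in state $s$. Lemma A.1 applies with $\psi=x$. □

*Proof of Theorem 3.2.* Choose $\pi$ of order $g(n)$ whose nontrivial cycle lengths are powers of distinct primes. This is possible because each maximal prime power dividing the order of a permutation divides one of its cycle lengths, and a sum of integers exceeding one is at most their product. Since $n\ge3$, some cycle has length at least three.

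**The instance.** Set $\theta=\eta/2$. Every group has the action *idle* $=(0,0)$. In each cycle of length $q=p^k\ge3$, choose a state $u$ and put $u^-:=\pi^{-1}(u)$ and $u^+:=\pi^{q/p}(u)$. These three states are distinct. Add the following actions.

| Group | Action | $D$ | $\beta$ |
|---|---|---|---|
| $u$ | pull | $e_u-e_{u^-}$ | $-\lambda$ |
| $u^+$ | push | $e_{u^-}-e_u$ | $-n$ |
| $u^+$ | decoy | $e_u-e_{u^+}$ | $\lambda$ |

If $\pi$ has a 2-cycle $\{v,v'\}$, take the states $u,u^+$ of one longer cycle, put $\xi:=\eta(e_u-e_{u^+})$, and also add these actions.

| Group | Action | $D$ | $\beta$ |
|---|---|---|---|
| $v$ | give | $e_u-e_v$ | $-n$ |
| $v$ | decoy | $e_{v'}-e_v+\xi$ | $\lambda-n\eta$ |
| $v'$ | take | $e_v-e_u$ | $n$ |
| $v'$ | decoy | $(e_v-e_u)+(e_v-e_{v'})+\xi$ | $n+\lambda-n\eta$ |

**A cheap implementation.** Let $x(0)$ take the values $0,1,\dots,q-1$ in order along each cycle of length $q$, and extend it to an orbit. At date $t$, write $x=x(t+1)$. Offers are zero and groups are idle except as stated below.

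In a cycle of length at least three, there are two cases.

- If $x_u=0$, then pull, push, and the decoy have nonpositive scores. Both groups are idle.
- Otherwise $x_u-x_{u^-}=1$, so pull has score zero and group $u$ pulls. Offer $4ne_{u^-}$ to group $u^+$. Push scores $3n-\lambda$ and the decoy at most $n$, so this group pushes.

In the 2-cycle, we use $\lambda\xi\cdot x\le n\eta$ and $\xi\cdot4ne_u\le2n$.

- If $(x_v,x_{v'})=(1,0)$, no action of group $v$ has a positive score. Offer $4ne_u$ to group $v'$. Take scores at most $1-3n$ and the decoy at most $3-n$. Both groups are idle.
- If $(x_v,x_{v'})=(0,1)$, take has a positive score and its decoy scores no more, so group $v'$ takes. Offer $4ne_u$ to group $v$. Give scores at least $3n$ and the decoy at most $2n+2$, so this group gives.

These stages satisfy (C.1). Each nonzero offer is paid with probability at most $\eta$. By Lemma C.2, $\mathrm{OPT}=O(\eta)$.

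**Short periods are expensive.** Take an implementation of period $\ell<g(n)$ and cost $c$, and put $\delta:=c+\eta$. Since $\ell=O(1)$, Lemma C.1 gives $B(t)=O(\delta)$ at every date.

Only decoys have nonzero entries of $D$ at the states $u^+$. All these entries are negative, and every decoy has one. By (C.1), no decoy is used. Coordinate $u^-$ of (C.1) then shows that pull and push are equally likely.

Hence, at every date, group $u$ pulls with probability at least $1/2$, or group $u^+$ is idle with probability at least $1/2$. Write $\gamma=f+\lambda\Psi(t+1)$. Pulling requires $\gamma_u-\gamma_{u^-}\ge\lambda$. Idling in group $u^+$ requires $\gamma_{u^+}-\gamma_u\ge\lambda$. By $f\ge0$, (C.2), and periodicity, every date satisfies
$$\max\{\Psi_u(t)-\Psi_{u^-}(t),\ \Psi_{u^+}(t)-\Psi_u(t)\}\ge1-O(\delta).\tag{C.4}$$

Similarly, coordinate $v$ of (C.1) shows that give and take are equally likely. So group $v$ is idle with probability at least $1/2$, or group $v'$ takes with probability at least $1/2$. In the first case, comparison with the decoy gives
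$$\gamma_v-\gamma_{v'}\ge\lambda-n\eta-\eta\gamma_{u^+}.$$
In the second case, the same inequality holds with $v$ and $v'$ exchanged. Since $\eta=2\theta$, the bounds (C.2) and $\eta\|\Psi\|=O(\delta)$ give
$$|\Psi_v(t)-\Psi_{v'}(t)|\ge1-O(\delta).\tag{C.5}$$

Iterating (C.3) over one period gives $\Psi_s(t)=\Psi_{\pi^\ell(s)}(t)+O(\delta)$. Because $\ell<g(n)$, some cycle length $q=p^k$ does not divide $\ell$. Then $\gcd(\ell,q)$ divides $q/p$, so on this cycle $\pi^{q/p}$ is a power of $\pi^\ell$. For its states $s$,
$$\Psi_s(t)=\Psi_{\pi^{q/p}(s)}(t)+O(\delta).$$

If $q=2$, this and (C.5) give $1=O(\delta)$. If $q\ge3$, the second term in (C.4) is $O(\delta)$. For small $\delta$, the first term must then be at least $1/2$ at every date. But by (C.3) it equals $\Psi_u(t)-\Psi_u(t+1)+O(\delta)$, whose average is $O(\delta)$.

In both cases, $c+\eta$ is at least a positive constant depending only on $n$. Taking $\eta$ below half this constant proves the theorem. □

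## D Tightness of the number of payment vectors

We keep the framework of Appendix C. The instance forces a cheap implementation through all $g(n)$ phases of an orbit, with different offers in each phase.

*Proof of Theorem 3.3.* Put $M:=g(n)$. Choose $\pi$ of order $M$ with a cycle of length at least four. For $n=6$, take a 6-cycle. For $n\ge7$, any permutation of order $M>6$ has such a cycle. Choose $z$ in this cycle, and put
$$z':=\pi(z),\qquad N:=\Omega\setminus\{z,z'\},\qquad N':=N\cap\pi^{-1}(N).$$
The set $N'$ has $n-3$ elements and meets every cycle. For $S\subseteq\Omega$, write $|h|_S:=\max_Sh-\min_Sh$. Write $\hat h$ for the restriction of $h$ to $N$, minus its mean over $N$.

Let $x$ be the orbit with $x_s(0)=2^s$, indexed by *phases* $j\in\mathbb Z_M$. Then
$$|x(i)-x(j)|_{N'}\ge1\qquad\text{for }i\ne j.\tag{D.1}$$
Indeed, the left side is an integer. Suppose it is zero. A nonzero difference of two powers of two determines both powers, so $x(i)=x(j)$ on $N'$. Then $\pi^{i-j}$ fixes a point of every cycle and is the identity, so $i=j$.

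**The instance.** A *label* is a triple $\omega=(u,j,\sigma)\in N\times\mathbb Z_M\times\{\pm1\}$. Choose pairwise distinct numbers $y_\omega$ such that
$$|y_\omega-\hat x_u(j)|\le\eta,\qquad\sum_{u,\sigma}y_{(u,j,\sigma)}=0\quad\text{for each }j.$$
The numbers $\hat x_u(j)$ satisfy the equations. Each equation involves more than two variables, and different equations involve disjoint variables. A small generic perturbation within the solution space therefore makes all entries distinct.

Fix $u_0\in N$. Groups $z$ and $z'$ have only the action $(0,0)$. For each label $\omega=(u,j,\sigma)$, group $u$ has an action, also called $\omega$, with
$$D_\omega:=y_\omega(e_z-e_{z'})+\sigma(e_u-e_{u_0}),\qquad\beta_\omega:=-Hy_\omega^2/2.$$
Associate with it the vectors
$$F^\omega:=H\big(\max\{y_\omega,0\}e_z+\max\{-y_\omega,0\}e_{z'}\big),\qquad\gamma^\omega:=F^\omega+\lambda x(j).$$
At $\gamma^\omega$, the score of an action $\omega'$ is
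$$Hy_\omega^2/2-H(y_\omega-y_{\omega'})^2/2+\lambda D_{\omega'}\cdot x(j).$$
Choose $H$ so large that $\omega$ is always the unique maximizer among labels, and that the numbers $Hy_\omega$ are pairwise at least $\eta^{-2}$ apart.

Next, put $\kappa:=\eta/(1+\max_\omega\|\gamma^\omega\|)$. The *tests* of group $u$ are the vectors $e_v-e_u$ for $v\in N$, and the vectors $\pm(e_z-e_{z'})$. For each label $\omega$ and test $\xi$ of group $u$, add the decoy action
$$\big(D_\omega+\zeta\tilde\xi,\ \beta_\omega-\zeta\,\tilde\xi\cdot\gamma^\omega\big),\qquad\tilde\xi:=\xi+\kappa(e_z-e_u).$$
At $\gamma^\omega$, the decoys of $\omega$ tie with $\omega$. Choose $\zeta>0$ so small that the decoys of other labels score less there. Finally, choose $\theta\le\eta/2$ with $\theta\max_\omega\|F^\omega\|\le\eta$.

If $\omega$ is a best response to some $\gamma\ge0$, then $\tilde\xi\cdot(\gamma-\gamma^\omega)\le0$. Hence every test $\xi$ of its group $u$ satisfies
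$$\xi\cdot(\gamma-\gamma^\omega)\le\kappa(\gamma_u+\gamma^\omega_z)\le\eta(\gamma_u+1).\tag{D.2}$$

**A cheap implementation.** At date $t$, assign each group $u\in N$ the two pairs $(F^\omega,\omega)$ with $\omega=(u,t+1,\pm1)$, with equal probabilities. Offer zero to groups $z$ and $z'$. This stage satisfies (C.1), is admissible against $x(t+1)$, and pays $O(\eta)$. By Lemma C.2, $\mathrm{OPT}=O(\eta)$.

**Cheap implementations visit every phase.** Take any implementation of cost $c$, and put $\delta:=c+\eta$. We show that it has at least $(2n-5)M$ payment vectors whenever $\delta$ is below a constant depending only on $n$. This implies the theorem.

By Lemma C.1, there are $M$ consecutive dates with $B(t)=O(\delta)$. Fix one of them, and write $\Psi=\Psi(t+1)$.

The sum $D_z+D_{z'}$ is positive for decoys and zero for all other actions. By (C.1), no decoy is used. Coordinate $z$ and the coordinates in $N\setminus\{u_0\}$ then give
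$$\sum_{u\in N}\mathbb E_uy_\omega=0,\qquad\mathbb E_u\sigma=0\quad(u\in N\setminus\{u_0\}).\tag{D.3}$$

Put $h^j:=\hat\Psi-\hat x(j)$. Suppose group $u$ plays a label of phase $j$ after offer $f$. Apply (D.2) with $\gamma=f+\lambda\Psi$ and the tests $e_v-e_u$. Since $f_v\ge0$,
$$\lambda\big(\max_Nh^j-h^j_u\big)\le2f_u+\eta\|\Psi\|+\eta.$$
By (C.2), the expectation of the right side is $O(\delta)$. Also, $\sum_{u\in N}\hat\Psi_u=0$, so (D.3) gives
$$\sum_{u\in N}\mathbb E_uh^j_u=\sum_{u\in N}\mathbb E_u\big[y_\omega-\hat x_u(j)\big]=O(\eta).$$
Therefore $\sum_{u\in N}\mathbb E_u\max_Nh^j=O(\delta)$. Each $h^j$ sums to zero, so $|h^j|_N\le n\max_Nh^j$. It follows that
$$\mathbb E_u|\Psi-x(j)|_N=O(\delta)\qquad(u\in N).\tag{D.4}$$

Let $j_t$ minimize $|\Psi(t+1)-x(j)|_N$. The minimum is $O(\delta)$ by (D.4). Every other phase gives at least $1/2$ by (D.1). Thus each group in $N$ uses phase $j_t$ with probability $1-O(\delta)$.

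If $t$ and $t+1$ are both among the chosen dates, applying (C.3) at date $t+1$ to the states of $N'$ gives
$$|x(j_t)-x(j_{t+1}-1)|_{N'}=O(\delta).$$
For small $\delta$, (D.1) forces $j_{t+1}=j_t+1$. All $M$ phases therefore occur.

**Counting offers.** At each chosen date, group $u\in N$ uses phase $j_t$ and has $f_u\le1$ with probability $1-O(\delta)$, by (C.2) and Markov's inequality. For $u\ne u_0$, each sign has probability $1/2$ by (D.3).

For small $\delta$, both labels $(u,j_t,\pm1)$ are therefore played with positive probability after offers with $f_u\le1$. For $u_0$, at least one such label is played. Over the $M$ dates, this gives at least $(2(n-3)+1)M=(2n-5)M$ labels.

For any such label $\omega$ and offer $f$, apply (D.2) with the tests $\pm(e_z-e_{z'})$. Since $\|\Psi\|=O(1/\eta)$,
$$f_z-f_{z'}=Hy_\omega+O(1/\eta).$$
The numbers $Hy_\omega$ are at least $\eta^{-2}$ apart. For small $\eta$, these labels therefore use pairwise distinct payment vectors. □
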